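\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Rayleigh quotients with several symmetric constraints:\\
an exact eigenvalue formula and a condition-free Rayleigh--Ritz method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a Hermitian matrix $H$ and $k<n$ complex symmetric matrices $S_1,\ldots,S_k$, all of size $n$, let $m$ be the largest value of $v^*Hv$ over unit vectors with $v^TS_jv=0$ for all $j$. Karow found an eigenvalue formula for $m$ when $k=1$. For larger $k$, Prajapati and Sharma found an upper bound that is exact under a simplicity assumption. We prove an exact sup--inf eigenvalue formula whose number of parameters is bounded in terms of $k$ alone. It needs no assumption on ranks, multiplicities or regularity. For rational data of bit length $b$ with $\|H\|\le1$, we compute an exactly feasible unit vector of value at least $m-\eps$ in time $(k/\eps)^{O(k)}b^{O(1)}$. No condition number enters, although $m$ is a discontinuous function of the constraints. Under the exponential time hypothesis, the exponent $O(k)$ cannot be replaced by $o(k)$. We apply the method to eigenvalue backward errors and $\mu$-values with several complex full, symmetric or skew-symmetric perturbation blocks.
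\end{abstract}

\noindent\textbf{Keywords.} constrained Rayleigh quotient, eigenvalue optimization, Rayleigh--Ritz method, $\mu$-values, eigenvalue backward error, structured matrix polynomial

\section{Introduction}

Fix $1\le k<n$, a Hermitian matrix $H\in\C^{n,n}$ and symmetric matrices $S_1,\ldots,S_k\in\C^{n,n}$ with complex span $\cS$. The subject of this paper is the number
\begin{equation}\label{eq:P}
m:=\max_{v\in X}v^*Hv,\qquad X:=\{v\in\C^n:\ \|v\|=1,\ v^TSv=0\text{ for all }S\in\cS\}.\tag{$\mathcal P$}
\end{equation}
The set $X$ is nonempty, since fewer than $n$ homogeneous equations in $n$ complex unknowns have a nonzero solution.

The case $k=1$ gives the $\mu$-value of a matrix under skew-symmetric perturbations. It was solved by Karow \cite[Theorem 6.3]{Kar}, who proved that
\begin{equation}\label{eq:karow}
m=\inf_{t\ge0}\lambda_2(F(tS_1)),\qquad F(S):=\begin{bmatrix}H&\overline S\\ S&\overline H\end{bmatrix},
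\end{equation}
where $\lambda_j$ is the $j$th largest eigenvalue. Several constraints appear in the eigenvalue backward errors of T-palindromic, T-alternating and skew-symmetric matrix polynomials \cite{BKMS,Sha}. With these applications in mind, Prajapati and Sharma \cite{PS} asked for a computable formula for general $k$. They proved $m\le\inf_{S\in\cS}\lambda_2(F(S))$, with equality if the infimum is attained at a simple eigenvalue. (Their constraints are numbered from $0$; here $k$ is the number of constraints.) In general this bound is not exact: in Section~\ref{sec:example} it equals $\|H\|$ while $m=0$.

General methods for systems with few quadratic constraints also apply to \eqref{eq:P}. Those of Barvinok \cite{Bar}, Grigoriev and Pasechnik \cite{GP} and Bienstock \cite{Bie} take polynomial time for fixed $k$, but the degree of the polynomial grows with $k$. The bound that follows from \cite{GP} is $n^{O(k)}$. Derksen, Johnston and Lovitz \cite[Theorem 7.2]{DJL} obtain $m$ as a limit of eigenvalues of matrices acting on higher and higher symmetric powers of $\C^n$.

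There are two obstacles to recovering $m$ from the matrices $F(S)$ themselves. First, Lagrange multipliers for \eqref{eq:P} may be arbitrarily large or fail to exist, and a nearly feasible vector need not have a value near or below $m$. Second, the relevant eigenvalue may be highly multiple or lie in a large cluster, so that knowing the multiplier does not locate the maximizer. We remove both obstacles.

\subsection{Contribution and outline of the paper}

Section~\ref{sec:prelim} fixes notation and collects three known tools. The main one is a multiplier rule with an inertia bound, which comes from the work of Arutyunov and Karamzin on abnormal extremal problems \cite{Aru,AK}.

In Section~\ref{sec:formula} we prove that, for all $H$ and $\cS$ as above,
\[
m=\sup_{T\in\cS}\ \sup_{\substack{v\in L+E(T)\\ \|v\|=1}}\ \inf_{S\in\cS}\ \max\big\{v^*Hv+\real(v^TSv),\ \lambda_{2k}(F(S))\big\}.
\]
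Here $E(T)$ is spanned by the upper halves of fewer than $4k^2$ leading eigenvectors of $F(T)$, and $L$ is an explicitly constructed subspace of dimension at most $6k^4$. The space $L$ can be omitted if every nonzero matrix in $\cS$ has rank at least $2k$. For $k=1$ the formula reduces to \eqref{eq:karow}.

In Section~\ref{sec:algorithm} we consider rational data of bit length $b$ with $\|H\|\le1$. We construct $(k/\eps)^{O(k)}$ subspaces of dimension $O(k^4+k^3/\eps)$, one of which contains a vector $x\in X$ with $x^*Hx\ge m-\eps$. This vector is found in time $(k/\eps)^{O(k)}b^{O(1)}$. Thus the exponent of the matrix size no longer depends on $k$, and the constraints still hold exactly. We also show that the exponent $O(k)$ is of optimal order under the exponential time hypothesis.

Section~\ref{sec:applications} treats eigenvalue backward errors in which each coefficient may be perturbed only in prescribed blocks, as well as $\mu$-values. For $s$ complex full, symmetric or skew-symmetric blocks and rational data, we compare the backward error with a given threshold, to relative accuracy $\eps$, in time $(s/\eps)^{O(s^2)}b^{O(1)}$. Section~\ref{sec:example} contains a small example.

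\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value, with $\sigma_j=0$ for $j>n$. We regard $\C^n$ also as a real space with inner product $\langle x,y\rangle=\real(x^*y)$. For $S\in\cS$ put
\[
A_Sv:=Hv+\overline{Sv},\qquad q_S(v):=\langle A_Sv,v\rangle=v^*Hv+\real(v^TSv).
\]
The map $A_S$ is real-linear and self-adjoint. Since
\[
F(S)\begin{bmatrix}v\\ \overline v\end{bmatrix}=\begin{bmatrix}A_Sv\\ \overline{A_Sv}\end{bmatrix},
\]
it has the same $2n$ eigenvalues as $F(S)$, and we abbreviate them to $\lambda_j(S)$. For a real subspace $W$, let $\lambda_j(S;W)$ be the $j$th largest eigenvalue of the compression of $A_S$ to $W$. An eigenvalue whose index exceeds the real dimension is read as $-\infty$. By the Courant--Fischer principle,
\begin{equation}\label{eq:CF}
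\lambda_j(S;W)\le c\iff q_S\le c\|\cdot\|^2\text{ on a real subspace of codimension less than $j$ in $W$}.
\end{equation}
Moreover,
\begin{equation}\label{eq:phase}
q_{e^{2i\theta}S}(v)=q_S(e^{i\theta}v),\qquad\text{so}\qquad \lambda_j(e^{2i\theta}S;W)=\lambda_j(S;W)\ \text{ if $W$ is complex.}
\end{equation}
For a complex subspace $W$ we set $m(W):=\max\{x^*Hx:x\in X\cap W\}$, with $\max\emptyset=-\infty$.

Data are called \emph{rational} if their real and imaginary parts are rational. Matrices are stored densely, and running times count bit operations. We use freely that linear systems, linear programs and the diagonalization of a quadratic form by congruence can be solved exactly in polynomial time for rational data.

The first tool is \cite[Theorem 1.2]{GP}, applied to the sum of squares of the equations after squared slack variables have been introduced.

\begin{theorem}[\cite{GP}]\label{thm:GP}
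Consider $\ell$ equations and weak inequalities of degree at most two in $N$ real unknowns, with rational coefficients of total bit length $b$. In time $(N+\ell)^{O(\ell)}b^{O(1)}$ one can decide whether they have a solution and, if so, find one whose entries are exactly represented algebraic numbers.
\end{theorem}

The second tool is the form that the second-order conditions of \cite{Aru,AK} take for \eqref{eq:P}; see also \cite{Aru2}. We include a proof of the version we need.

\begin{lemma}\label{lem:multiplier}
Let $W$ be a complex subspace, let $c>m(W)$ be real, and let $v\in W$ be a unit vector. Then some $S\in\cS$ satisfies $q_S(v)\le c$ and $\lambda_{2k}(S;W)\le c$.
\end{lemma}

\begin{proof}
All vectors in this proof belong to $W$. If every unit vector lies in $X$, take $S=0$. If $v\in X$, then $q_S(v)<c$ for every $S$, so the matrix obtained for any unit vector outside $X$ also serves for $v$. We may therefore assume $v\notin X$.

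Put $\ell=2k$. Choose $B_1,\ldots,B_\ell$ spanning $\cS$ over $\R$ such that the forms $g_j(x)=\real(x^TB_jx)$ satisfy $g_j(v)=0$ for $j<\ell$ and $g_\ell(v)>0$. Their common zeros on the unit sphere form $X\cap W$. By compactness there is $\rho>0$ such that
\[
h(x):=x^*Hx-\rho\sum_{j<\ell}g_j(x)^2<c\qquad\text{whenever }\|x\|=1\text{ and }g_\ell(x)=0.
\]
Hence $(h-c)/g_\ell$ tends to $-\infty$ at the boundary of the open subset $\Omega=\{g_\ell>0\}$ of the sphere. It attains a maximum $\kappa$ at some $z\in\Omega$. Define
\[
S:=-2\rho\sum_{j<\ell}g_j(z)B_j-\kappa B_\ell,\qquad c':=c-\rho\sum_{j<\ell}g_j(z)^2\le c.
\]
The inequality $h-\kappa g_\ell\le c$ on $\Omega$ can be rewritten as
\begin{equation}\label{eq:touch}
q_S(x)\le c'+\rho\sum_{j<\ell}\big(g_j(x)-g_j(z)\big)^2\qquad(x\in\Omega),
\end{equation}
with equality at $z$. Taking $x=v$ gives $q_S(v)\le c$.

Let $Z=\{w:\langle z,w\rangle=0,\ \real(z^TB_jw)=0\text{ for }j<\ell\}$. For a unit vector $w\in Z$ and $x=z\cos\theta+w\sin\theta$ we have $g_j(x)-g_j(z)=O(\theta^2)$ for $j<\ell$. So \eqref{eq:touch} gives, as $\theta\to0$,
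\[
2\sin\theta\cos\theta\,\langle A_Sz,w\rangle+\sin^2\theta\,\big(q_S(w)-c'\big)\le O(\theta^4).
\]
It follows that $\langle A_Sz,w\rangle=0$ and $q_S(w)\le c'$. Thus $q_S\le c\|\cdot\|^2$ on $\R z\oplus Z$, which has codimension at most $\ell-1$. Now apply \eqref{eq:CF}.
\end{proof}

The third tool is the barycentric spanner construction of Awerbuch and Kleinberg \cite{AwK}, specialized to spaces of matrices.

\begin{lemma}\label{lem:norming}
Let $\mathcal M\subseteq\C^{n,n}$ be a complex subspace of dimension $d\le k$. There are vectors $x_j,y_j$ $(j=1,\ldots,d)$ of norm at most one such that
\[
\|M\|\le4k\max_j|x_j^*My_j|\qquad\text{for all }M\in\mathcal M,
\]
where an empty maximum is zero. Given a rational basis of $\mathcal M$, such vectors can be found in polynomial time, with dyadic entries of $O(\log n)$ bits.
\end{lemma}

\begin{proof}
Let $M_1,\ldots,M_d$ be a basis. Start with coordinate vectors $x_j,y_j$ for which $D=\det[x_j^*M_ly_j]_{j,l}\ne0$. Define $M^{(l)}\in\mathcal M$ by $x_j^*M^{(l)}y_j=\delta_{jl}$. Then $M=\sum_j(x_j^*My_j)M^{(j)}$ on $\mathcal M$, so we are done if all $\|M^{(l)}\|\le4$. Otherwise take $l$ with $\|M^{(l)}\|>4$ and replace $(x_l,y_l)$ by a pair $(x,y)$ in the unit ball with $|x^*M^{(l)}y|>2$. This multiplies $D$ by $x^*M^{(l)}y$. Since $|D|\le d!\prod_l\|M_l\|$, the process stops.

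For rational data, scale the $M_l$ to have Gaussian integer entries. Then $|D|\ge1$ initially, so there are polynomially many steps. In each step it suffices to take unit vectors with $|x^*M^{(l)}y|\ge0.9\|M^{(l)}\|$ and round them towards zero with error at most $0.1$ in norm.
\end{proof}

\section{An exact formula for the Rayleigh quotient with symmetric constraints}\label{sec:formula}

The multipliers in Lemma~\ref{lem:multiplier} have few large singular values, but their norms can be arbitrarily large. We first show that one small subspace carries the large parts of all of them. For a complex subspace $L$ with orthogonal projector $\Pi$, put
\[
Q:=I-\Pi,\qquad \nu(S):=\|S-\Pi^TS\Pi\|.
\]
Then $\nu$ is a seminorm on $\cS$.

\begin{lemma}\label{lem:core}
There is a complex subspace $L$ of dimension at most $6k^4$ such that
\[
\nu(S)\le8k\,\sigma_{2k}(\Pi^TS\Pi)\qquad\text{for all }S\in\cS.
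\]
For rational data of bit length $b$, a rational basis of such a space can be computed in time $(2k)^{O(k)}b^{O(1)}$.
\end{lemma}

\begin{proof}
Put $L_0=\{0\}$. For $j=1,\ldots,2k$, let $Q_j$ be the orthogonal projector onto $L_{j-1}^\perp$. Apply Lemma~\ref{lem:norming} to $\{SQ_j:S\in\cS\}$, and let $U_j$ be the complex span of the resulting vectors $Q_jy_l$. Define
\[
L_j:=L_{j-1}+U_j+\sum_{a=1}^k\overline{S_aU_j}+\sum_{a,a'=1}^kS_a^*S_{a'}U_j,\qquad L:=L_{2k}.
\]
Then $\dim L\le2k(k+k^2+k^3)\le6k^4$.

Fix $S\in\cS$. Since $S-\Pi^TS\Pi=SQ+(SQ)^T\Pi$, we have $\nu(S)\le2\|SQ\|$, and we may assume $SQ\ne0$. Each $U_j$ contains a unit vector $u_j$ with
\[
\|Su_j\|\ge\frac{\|SQ_j\|}{4k}\ge\frac{\|SQ\|}{4k}.
\]
For $l<j$, both $u_l$ and $S^*Su_l$ belong to $L_{j-1}$, which is orthogonal to $u_j$. Hence the $u_j$ are orthonormal and the $Su_j$ are mutually orthogonal in the complex inner product. Also $\Pi^TS\Pi u_j=Su_j$, because $u_j$ and $\overline{Su_j}$ lie in $L$ and $\Pi^T=\overline\Pi$. Therefore $\sigma_{2k}(\Pi^TS\Pi)\ge\|SQ\|/(4k)\ge\nu(S)/(8k)$.

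For the running time, clear denominators and select a basis of each $L_j$ from the spanning vectors just described. Suppose the basis of $L_{j-1}$ has Gaussian integer entries of at most $\beta$ bits. By Cramer's rule, $Q_j$ times the Gram determinant of this basis has Gaussian integer entries of $O(k^4(\beta+\log n))$ bits. The new spanning vectors then have $O(k^4(\beta+b))$ bits per entry. Over $2k$ rounds the entries stay within $(2k)^{O(k)}b$ bits.
\end{proof}

From now on $L$ denotes this subspace. Parts (a) and (b) of the next lemma hold equally for any complex subspace in place of $L$.

\begin{lemma}\label{lem:estimates}
Let $S,S'\in\cS$ and $c\in\R$.
\begin{itemize}
\item[(a)] $\|QA_S\|\le\|H\|+\nu(S)$ and $\|Q(A_S-A_{S'})\|\le\nu(S-S')$.
\item[(b)] If $v-w\in L^\perp$, then the values of $q_S-c\|\cdot\|^2$ at $v$ and $w$ differ by at most
\[
\big(\|H\|+|c|+\nu(S)\big)\,\|v+w\|\,\|v-w\|.
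\]
\item[(c)] If $W\supseteq L$ and $\lambda_{2k}(S;W)\le c$, then $\nu(S)\le8k(\|H\|+|c|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $Q\overline{Sv}=\overline{Q^T(S-\Pi^TS\Pi)v}$. In (b) the difference equals $\langle Q(A_S-c)(v+w),v-w\rangle$, so (a) applies. For (c), put $\sigma=\sigma_{2k}(\Pi^TS\Pi)$. By the Takagi factorization, the positive eigenvalues of the form $\real(v^TSv)$ on $L$ are the nonzero singular values of $\Pi^TS\Pi$. So if $\sigma>0$, then $c\ge\lambda_{2k}(S;L)\ge\sigma-\|H\|$. In every case $\sigma\le\|H\|+|c|$, and Lemma~\ref{lem:core} gives the claim.
\end{proof}

The next lemma produces eigenvectors even when \eqref{eq:P} has no Lagrange multiplier.

\begin{lemma}\label{lem:stationary}
Let $\cC\subseteq\cS$ be closed and convex with $0\in\cC$. There are sequences $T_p\in\cC$ and $\mu_p\in[m,\|H\|]$, and unit vectors $v_p$ converging to a unit vector $v$, such that
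\[
A_{T_p}v_p=\mu_pv_p\quad\text{for all }p,\qquad q_S(v)\ge m\quad\text{for all }S\in\cC.
\]
\end{lemma}

\begin{proof}
For $p=1,2,\ldots$ let $\cC_p=\{S\in\cC:\|S\|\le p\}$. Let $\mu_p$ be the maximum of $\min_{S\in\cC_p}q_S(x)$ over unit vectors $x$, attained at $v_p$. A maximizer of \eqref{eq:P} shows that $\mu_p\ge m$, and $0\in\cC_p$ gives $\mu_p\le\|H\|$.

The set $\mathcal D=\{S\in\cC_p:q_S(v_p)=\mu_p\}$ is nonempty, compact and convex. So is its affine image $\{(A_S-\mu_p)v_p:S\in\mathcal D\}$. Suppose this image does not contain zero. By separation there are $w\in\C^n$ and $\alpha>0$ such that $\langle(A_S-\mu_p)v_p,w\rangle\ge\alpha$ on an open neighbourhood of $\mathcal D$ in $\cC_p$. On the rest of $\cC_p$, the difference $q_S(v_p)-\mu_p$ has a positive lower bound. Hence, for small $\theta>0$,
\[
q_S(v_p+\theta w)-\mu_p\|v_p+\theta w\|^2=q_S(v_p)-\mu_p+2\theta\langle(A_S-\mu_p)v_p,w\rangle+O(\theta^2)
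\]
is positive on all of $\cC_p$. This contradicts the definition of $\mu_p$. So $A_{T_p}v_p=\mu_pv_p$ for some $T_p\in\mathcal D$.

Finally, pass to a subsequence with $v_p\to v$. Each $S\in\cC$ lies in $\cC_p$ for large $p$, and so $q_S(v)\ge m$.
\end{proof}

For a unit vector $v$ define
\[
\Phi(v):=\inf_{S\in\cS}\max\{q_S(v),\lambda_{2k}(S)\}.
\]
For $T\in\cS$, choose an orthonormal eigenbasis of $A_T$, ordered by decreasing eigenvalue with ties broken arbitrarily. Let $E(T)$ be the real span of its first $\min\{4k^2-1,2n\}$ vectors.

\begin{theorem}\label{thm:formula}
Let $1\le k<n$, let $H$ be Hermitian and let $S_1,\ldots,S_k$ be symmetric. Then $\Phi(v)\le m$ for every unit vector $v$, and
\begin{equation}\label{eq:formula}
m=\sup_{T\in\cS}\ \sup\big\{\Phi(v):\ v\in L+E(T),\ \|v\|=1\big\}.
\end{equation}
If every nonzero matrix in $\cS$ has rank at least $2k$, then \eqref{eq:formula} also holds with $L$ replaced by $\{0\}$.
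\end{theorem}

\begin{proof}
Lemma~\ref{lem:multiplier} with $W=\C^n$ gives $\Phi\le m$. Now fix $c<m$. We must show that the right side of \eqref{eq:formula} is at least $c$. Put $\mathcal T=\{S\in\cS:\lambda_{2k}(S)\le c\}$. If $\mathcal T$ is empty, then $\Phi\ge c$ everywhere.

Otherwise let $\cC$ be the closed convex hull of $\mathcal T$. By \eqref{eq:phase} we have $\mathcal T=-\mathcal T$, so $0\in\cC$. By Lemma~\ref{lem:estimates}(c), $\nu$ is bounded on $\mathcal T$, and hence on $\cC$. By Carath\'eodory's theorem, a point of the convex hull of $\mathcal T$ is a convex combination of at most $2k+1$ points of $\mathcal T$. The subspaces that \eqref{eq:CF} provides for these points intersect in codimension at most $(2k+1)(2k-1)$. Together with continuity this yields
\begin{equation}\label{eq:hull}
\lambda_{4k^2}(S)\le c\qquad\text{for all }S\in\cC.
\end{equation}

Apply Lemma~\ref{lem:stationary} to $\cC$. Since $\mu_p\ge m>c$, \eqref{eq:hull} shows that $v_p\in E(T_p)$. Thus $w_p:=v_p+\Pi(v-v_p)$ belongs to $L+E(T_p)$. We have $w_p\to v$ and $v-w_p\in L^\perp$. As $\nu$ is bounded on $\cC$, Lemma~\ref{lem:estimates}(b) gives
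\[
q_S(w_p)-c\|w_p\|^2\ge m-c-o(1)\qquad\text{uniformly for }S\in\cC.
\]
For large $p$, the unit vector $u=w_p/\|w_p\|$ therefore satisfies $q_S(u)>c$ for all $S\in\mathcal T$. For $S\notin\mathcal T$ we have $\lambda_{2k}(S)>c$. Hence $\Phi(u)\ge c$, which proves \eqref{eq:formula}.

Under the rank condition, compactness gives $\alpha>0$ with $\sigma_{2k}(S)\ge\alpha\|S\|$ on $\cS$. Then $\lambda_{2k}(S)\ge\alpha\|S\|-\|H\|$, so $\mathcal T$ is bounded. The same proof now works with $L=\{0\}$ and $\nu(S)=\|S\|$.
\end{proof}

\begin{remark}
For $k=1$, Theorem~\ref{thm:formula} is Karow's formula. Indeed, $\C v$ is a real plane, so \eqref{eq:phase} and the Courant--Fischer principle give $\min_\theta q_{e^{2i\theta}S}(v)\le\lambda_2(S)$. Therefore $\Phi(v)=\inf_{t\ge0}\lambda_2(tS_1)$ for every unit vector $v$, and both suprema in \eqref{eq:formula} drop out.
\end{remark}

\section{Computing the maximum}\label{sec:algorithm}

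\subsection{A Rayleigh--Ritz method}

We now discretize the preceding argument. Throughout this subsection the data are rational and $\|H\|\le1$. Fix $\eps\le1/2$ with $1/\eps$ a positive integer, and a level $c\in\eps\Z\cap[-1,1]$. Put
\[
r:=\frac{36k^2}{\eps},\qquad \delta:=\frac{\eps^2}{1400k^3}.
\]

Apply Lemma~\ref{lem:norming} to $\{S-\Pi^TS\Pi:S\in\cS\}$ and take the real and imaginary parts of the resulting functionals. This gives a real-linear map $t$ from $\cS$ onto $\R^d$, where $d\le2k$, such that
\begin{equation}\label{eq:coordinates}
\|t(S)\|_\infty\le\nu(S)\le6k\|t(S)\|_\infty.
\end{equation}
For each point $g$ of the grid $\Gamma=\delta\Z^d\cap[-16k,16k]^d$, compute a rational $S^g\in\cS$ with $t(S^g)=g$. Call $g$ \emph{high} if $\lambda_r(S^g;L^\perp)>c+2\eps$, and \emph{low} otherwise. Diagonalizing $q_{S^g}-(c+2\eps)\|\cdot\|^2$ on $L^\perp$ by congruence decides which case holds. It also supplies the following real subspaces of $L^\perp$:
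\begin{itemize}
\item for high $g$, a space $Y_g$ of dimension $r$ on which this form is positive definite;
\item for low $g$, a space $Z_g$ of codimension less than $r$ on which it is negative semidefinite.
\end{itemize}

For high $g$, let $\tau_g(S)$ be the mean of the $r$ eigenvalues of the compression of $A_S$ to $Y_g$. This is a normalized trace, so it is affine in $S$ with rational coefficients. By Lemma~\ref{lem:estimates}(a),
\begin{equation}\label{eq:tau}
|\tau_g(S)-\tau_g(S')|\le\nu(S-S'),\qquad\text{and}\qquad \tau_g(S^g)>c+2\eps.
\end{equation}
In particular, $\tau_g(S)$ depends only on $t(S)$. For a set $J$ of high points define
\[
\cC_J:=\big\{S\in\cS:\ \|t(S)\|_\infty\le16k,\ \ \max\{\tau_g(S),\tau_g(-S)\}\le c+\eps\text{ for all }g\in J\big\}.
\]
This is the preimage under $t$ of a centrally symmetric polytope, possibly empty. We write $\cC$ for the set obtained when $J$ consists of all high points.

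The first lemma passes from a vector that need not be feasible to one that is exactly feasible.

\begin{lemma}\label{lem:repair}
Let $W$ be a complex subspace containing $L$ and all $Y_g$ with $g\in J$. If $W$ contains a unit vector $u$ with $q_S(u)>c$ for all $S\in\cC_J$, then $m(W)\ge c$.
\end{lemma}

\begin{proof}
Suppose $m(W)<c$. Lemma~\ref{lem:multiplier} and \eqref{eq:phase} give $S\in\cS$ with $q_S(u)\le c$ and $\lambda_{2k}(\pm S;W)\le c$. By Lemma~\ref{lem:estimates}(c), $\|t(S)\|_\infty\le\nu(S)\le16k$. Let $g\in J$. Since $Y_g\subseteq W$, the compression of $A_{\pm S}$ to $Y_g$ has fewer than $2k$ eigenvalues above $c$. Since $Y_g\subseteq L^\perp$, each of them is at most $1+16k\le c+18k$. Therefore
\[
\tau_g(\pm S)\le c+\frac{2k\cdot18k}{r}=c+\eps.
\]
So $S\in\cC_J$, which contradicts $q_S(u)\le c$.
\end{proof}

The low points provide spaces in which to look for $u$. For low $g$ and $\mu\in\delta\Z\cap[c+3\eps,1]$, define
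\[
V_{g,\mu}:=\{w\in\C^n:\ \langle(\mu-A_{S^g})w,z\rangle=0\text{ for all }z\in Z_g\}.
\]
On $Z_g$ we have $\langle(\mu-A_{S^g})z,z\rangle\ge\eps\|z\|^2$. Hence
\begin{equation}\label{eq:split}
\C^n=V_{g,\mu}\oplus Z_g,\qquad \dim_\R V_{g,\mu}<12k^4+r.
\end{equation}

\begin{lemma}\label{lem:capture}
Suppose that $\cC\ne\emptyset$ and $m\ge c+5\eps$, and put $\cC^+=\cC+\{S\in\cS:\|t(S)\|_\infty\le\delta\}$. Then some $V_{g,\mu}$ contains a unit vector $u$ with $q_S(u)\ge c+2\eps$ for all $S\in\cC^+$.
\end{lemma}

\begin{proof}
The set $\cC^+$ is the preimage under $t$ of a nonempty centrally symmetric polytope. So it is closed and convex and contains zero. By \eqref{eq:coordinates}, $\nu\le97k^2$ on $\cC^+$. Apply Lemma~\ref{lem:stationary} to $\cC^+$. By Lemma~\ref{lem:estimates}(a),
\[
Q(A_{T_p}-\mu_p)v=Q(A_{T_p}-\mu_p)(v-v_p)\longrightarrow0.
\]
Fix $p$ for which this vector has norm at most $\delta$.

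Choose $S'\in\cC$ with $\|t(T_p-S')\|_\infty\le\delta$, and then $g\in\Gamma$ with $\|t(S')-g\|_\infty\le\delta$. If $g$ were high, \eqref{eq:tau} would give $\tau_g(S')>c+2\eps-6k\delta>c+\eps$, contrary to $S'\in\cC$. So $g$ is low. Since $\mu_p\in[c+5\eps,1]$, there is $\mu\in\delta\Z\cap[c+3\eps,1]$ with $|\mu-\mu_p|\le\delta$. Using $\nu(T_p-S^g)\le12k\delta$, we obtain
\[
\|Q(\mu-A_{S^g})v\|\le\delta+12k\delta+\delta\le14k\delta.
\]
Write $v=w+z$ as in \eqref{eq:split}. Because $z\in Z_g\subseteq L^\perp$,
\[
\eps\|z\|^2\le\langle(\mu-A_{S^g})z,z\rangle=\langle(\mu-A_{S^g})v,z\rangle\le14k\delta\|z\|.
\]
Thus $\|z\|\le\eps/(100k^2)$. In particular $w\ne0$ and $\|v+w\|\le3$. For $S\in\cC^+$ we have $q_S(v)\ge c+5\eps$, and $|c+2\eps|\le1$. Lemma~\ref{lem:estimates}(b) now gives
\[
q_S(w)-(c+2\eps)\|w\|^2\ge3\eps-(2+97k^2)\cdot3\cdot\frac{\eps}{100k^2}\ge0.
\]
Take $u=w/\|w\|$.
\end{proof}

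It remains to select a few high points without knowing $u$. This is done with Helly's theorem.

\begin{theorem}\label{thm:algorithm}
Let $1\le k<n$ and $0<\eps\le1/2$. Let $H,S_1,\ldots,S_k$ and $\eps$ be rational, of total bit length $b$, with $\|H\|\le1$. A deterministic algorithm computes the following in time $(k/\eps)^{O(k)}b^{O(1)}$.
\begin{enumerate}
\item A list of $(k/\eps)^{O(k)}$ complex subspaces of dimension $O(k^4+k^3/\eps)$, at least one of which satisfies $m(W)\ge m-\eps$.
\item A rational number $\widehat m$ and a vector $x\in X$ with algebraic entries, such that
\[
m-\eps\le\widehat m\le x^*Hx\le m.
\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{proof}
It suffices to prove the theorem with error $6\eps$ and with $1/\eps$ an integer. For each level $c\in\eps\Z\cap[-1,1]$ we list subspaces such that
\begin{equation}\label{eq:level}
m\ge c+5\eps\quad\Longrightarrow\quad m(W)\ge c\ \text{ for some listed }W.
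\end{equation}

Suppose first that $\cC=\emptyset$. Starting from all high points, delete one at a time until a minimal set $J$ with $\cC_J=\emptyset$ remains. Each test is a linear program. By Helly's theorem in $\R^d$ we have $|J|\le2k+1$, and clearly $J\ne\emptyset$. List the complex span $W$ of $L$ and the $Y_g$ with $g\in J$. Lemma~\ref{lem:repair}, with any unit vector $u\in W$, gives $m(W)\ge c$.

Now suppose $\cC\ne\emptyset$. Let $\mathcal A$ be the set of those affine functions
\[
a(S)=y_0+\sum_{j=1}^dy_jt_j(S),\qquad y_0,\ldots,y_d\in\delta\Z\cap[-2/\delta,2/\delta],
\]
that satisfy $a>c+\eps$ on $\cC$. For each $a\in\mathcal A$, find by successive deletion a minimal set $J(a)$ of high points such that $\cC_{J(a)}\cap\{a\le c+\eps\}=\emptyset$. Again $|J(a)|\le2k+1$ by Helly's theorem. For every $a\in\mathcal A$ and every space $V_{g,\mu}$, list the complex span of $L$, $V_{g,\mu}$ and the $Y_h$ with $h\in J(a)$.

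To prove \eqref{eq:level}, assume $m\ge c+5\eps$ and take $u\in V_{g,\mu}$ from Lemma~\ref{lem:capture}. Since $0\in\cC$, the affine function $S\mapsto q_S(u)$ is at least $-1$ on $\{\|t(S)\|_\infty\le\delta\}$. It is therefore constant along $\ker t$, and so it is an affine function of $t(S)$. Its value at zero lies in $[-1,1]$, so all its coefficients are at most $2/\delta$ in modulus. Round them towards zero to multiples of $\delta$. The resulting function $a$ satisfies
\[
|a(S)-q_S(u)|\le(1+32k^2)\delta<\eps\qquad\text{whenever }\|t(S)\|_\infty\le16k.
\]
Hence $a>c+\eps$ on $\cC$, that is, $a\in\mathcal A$. On $\cC_{J(a)}$ we then have $q_S(u)>a(S)-\eps>c$. Lemma~\ref{lem:repair} applies to the space listed for $a$ and $V_{g,\mu}$, and \eqref{eq:level} follows.

Add one coordinate subspace of dimension $k+1$ to the list. It meets $X$, so it satisfies $m(W)\ge-1$, which covers the case $m<-1+5\eps$. In all cases there are now a level $c\ge m-6\eps$ and a listed $W$ with $m(W)\ge c$.

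By \eqref{eq:split}, every listed space has dimension at most $18k^4+(2k+2)r=O(k^4+k^3/\eps)$. The numbers of levels, grid points, shifts $\mu$ and candidate functions $a$ are all $(k/\eps)^{O(k)}$. Once $L$ and $t$ are known, the spaces $Y_g,Z_g,V_{g,\mu}$ and the functions $\tau_g$ are each obtained by a fixed number of polynomial-time rational computations. The linear programs have $(k/\eps)^{O(k)}$ inequalities. With Lemmas~\ref{lem:norming} and \ref{lem:core}, this proves the first assertion.

For the second, apply Theorem~\ref{thm:GP}, for each listed $W$ and each level $c$, to the system
\[
x\in W,\qquad x^*x=1,\qquad x^TS_jx=0\ \ (j=1,\ldots,k),\qquad x^*Hx\ge c.
\]
In a rational basis of $W$, this system has $2k+2$ real quadratic conditions in $O(k^4+k^3/\eps)$ unknowns. Each call therefore costs $(k/\eps)^{O(k)}b^{O(1)}$. Return the largest level $\widehat m$ at which some system is solvable, together with a solution $x$.
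\end{proof}

\subsection{Optimality of the exponent}

The exponential time hypothesis (ETH) states that there is $\alpha>0$ such that 3-SAT with $N$ variables cannot be decided in time $O(2^{\alpha N})$. It implies that no algorithm decides whether an $N$-vertex graph has a clique of size $s$ in time $f(s)N^{o(s)}$, for any computable function $f$ \cite{CHKX}.

\begin{theorem}\label{thm:hard}
Consider the problem of approximating $m$ within $\eps$ for rational data with $\|H\|\le1$. If $k$ is part of the input, this problem is NP-hard even when $1/\eps$ is bounded by a polynomial in $n$. Under ETH it cannot be solved in time $f(k)(b/\eps)^{o(k)}$ for any computable function $f$.
\end{theorem}

\begin{proof}
Take a graph on the vertices $1,\ldots,N$ and an integer $2\le s\le N$. We may assume that $N$ exceeds a large absolute constant. Put $G_{jl}=0$ if $j$ and $l$ are distinct and adjacent, and $G_{jl}=1$ otherwise. The numbers $\omega_j=(N+ij)/(N-ij)$, $j=1,\ldots,N$, are rational, have modulus one, and are at least $1/N$ apart.

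Let $v$ consist of scalars $z,p_1,\ldots,p_s$ and vectors $x_1,\ldots,x_s\in\C^N$. Impose the $k=3s+1$ symmetric constraints
\[
\sum_jx_{aj}^2=z^2,\quad \sum_j\omega_jx_{aj}^2=p_a^2,\quad \Big(\sum_jx_{aj}-z\Big)^2=0\quad(1\le a\le s),\qquad \sum_{a<a'}x_a^TGx_{a'}=0.
\]
Define $H$ by
\[
-v^*Hv=\sum_{a=1}^s\Big[\big(\|x_a\|^2-|z|^2\big)+\big(\|x_a\|^2-|p_a|^2\big)\Big].
\]
Then $\|H\|=s$. On feasible vectors each term in parentheses is nonnegative, so $m\le0$. If $j_1,\ldots,j_s$ form a clique, then $z=1$, $x_a=e_{j_a}$ and $p_a^2=\omega_{j_a}$ give $m=0$.

Conversely, suppose that a feasible unit vector has value at least $-N^{-20}$. Then $1\le(2s+1)|z|^2+2N^{-20}$, so $|z|^2\ge1/(5s)$. Rescale so that $z=1$. Each term in parentheses is now at most $\beta=5N^{-19}$.

Fix $a$. From $x_a^Tx_a=1$ we get $2\|\imag x_a\|^2=\|x_a\|^2-1\le\beta$. So $x_a$ is within $O(\beta^{1/2})$ of a real unit vector $\xi$. Since $|p_a|^2\ge1-\beta$,
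\[
O(\beta^{1/2})\ge1-\Big|\sum_j\omega_j\xi_j^2\Big|^2=\sum_{j<l}|\omega_j-\omega_l|^2\xi_j^2\xi_l^2\ge\frac{1-\max_j\xi_j^2}{2N^2}.
\]
Hence $x_a$ is within $O(N\beta^{1/4})=O(N^{-15/4})$ of $\pm e_{j_a}$ for some $j_a$. The equation $\sum_jx_{aj}=1$ forces the plus sign. As $\|G\|\le N$, the last constraint gives
\[
\sum_{a<a'}G_{j_aj_{a'}}=O(s^2N\cdot N^{-15/4})=O(N^{-3/4}).
\]
The left side is a nonnegative integer, so it vanishes, and $j_1,\ldots,j_s$ form a clique.

Thus the clique problem is decided by solving \eqref{eq:P} for $H/s$ within $\eps=N^{-21}/3$. Here $k=3s+1<n$ and $b=N^{O(1)}$, and both assertions follow.
\end{proof}

\section{Applications: eigenvalue backward errors and $\mu$-values}\label{sec:applications}

Let $P(z)=\sum_{j=0}^dz^jA_j$ be an $n\times n$ matrix polynomial and let $P(\lambda)$ be invertible. For T-palindromic, T-antipalindromic, T-even, T-odd and skew-symmetric $P$ and $\lambda\notin\{0,\pm1\}$, the reductions recalled in \cite[Section 4]{PS} express the structured backward error of $\lambda$ as $m^{-1/2}$ for an explicit instance of \eqref{eq:P}. Theorem~\ref{thm:formula} applies to these instances with no simplicity assumption. We now use Theorem~\ref{thm:algorithm} for a wider class of perturbations.

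Let $\Delta_1,\ldots,\Delta_s\in\C^{n,n}$, where each $\Delta_j$ is prescribed to be unrestricted, symmetric or skew-symmetric. We call such tuples \emph{admissible}. Given arbitrary $B_j,B_j',C_j,C_j'\in\C^{n,n}$, define
\begin{equation}\label{eq:eta}
\eta:=\inf\Big\{\tn{\Delta}:\ \Delta\text{ admissible},\ \det\Big(P(\lambda)-\sum_{j=1}^s\big(B_j\Delta_jC_j+B_j'\Delta_j^TC_j'\big)\Big)=0\Big\}.
\end{equation}
The norm $\tn\Delta$ is either $\max_j\|\Delta_j\|$ or $(\sum_jw_j\|\Delta_j\|^2)^{1/2}$ with weights $w_j\in\{1,2\}$. The weight $2$ accounts for a perturbation that occurs in two coefficients.

The five structures above correspond to scalar matrices $B_j,B_j',C_j,C_j'$. General matrices allow, for example, a different block of each coefficient to be perturbed while the palindromic structure is kept. With the maximum norm, \eqref{eq:eta} also includes the reciprocal of the $\mu$-value of a matrix $M$ with $s$ independent diagonal blocks of the three kinds. For this take $P(\lambda)=I$ and $B_j'=0$, let $C_j$ be the coordinate projector onto the $j$th block, and put $B_j=MC_j$.

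\begin{theorem}\label{thm:backward}
Let $n\ge4$, $\gamma>0$ and $0<\eps\le1/2$. Suppose that $\gamma$, $\eps$ and the given matrices in \eqref{eq:eta} are rational, of total bit length $b$, and that $P(\lambda)$ is invertible. In time $(s/\eps)^{O(s^2)}b^{O(1)}$ one can either conclude correctly that $\eta>\gamma$, or find an admissible $\Delta$ with algebraic entries and $\tn\Delta\le(1+\eps)\gamma$ for which the determinant in \eqref{eq:eta} is exactly zero.
\end{theorem}

\begin{proof}
After multiplying $B_j$ and $B_j'$ on the left by $\gamma P(\lambda)^{-1}$, we may assume $\gamma=1$ and $P(\lambda)=I$.

\emph{Reduction of the rank.} Suppose $\eta\le1$. By compactness, some admissible $\Delta$ with $\tn\Delta\le1$ makes the matrix in \eqref{eq:eta} singular. Let $x$ be a null vector. Choose an orthogonal projector $\Pi_j$ of rank four whose range contains
\[
C_jx,\quad C_j'x,\quad \overline{\Delta_jC_jx},\quad \overline{\Delta_j^TC_j'x}.
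\]
Replacing $\Delta_j$ by $\Pi_j^T\Delta_j\Pi_j$ preserves its symmetry class and the null vector, and does not increase its norm. We may thus write
\begin{equation}\label{eq:factor}
\Delta_j=U_jD_jU_j^T,\qquad U_j\in\C^{n,4},\quad D_j\in\C^{4,4},
\end{equation}
where $U_j^*U_j=I_4$, each $D_j$ has the prescribed symmetry, and $\tn D\le1$.

For arbitrary $U_j$ and $D_j$ in \eqref{eq:factor}, put
\begin{align*}
K_1&=[B_1U_1,\ B_1'U_1,\ \ldots,\ B_sU_s,\ B_s'U_s],&
K_2&=[C_1^TU_1,\ C_1'^TU_1,\ \ldots,\ C_s^TU_s,\ C_s'^TU_s],\\
\mathcal D&=\operatorname{diag}(D_1,D_1^T,\ldots,D_s,D_s^T),& G(U)&=K_2^TK_1.
\end{align*}
The determinant in \eqref{eq:eta} equals $\det(I-K_1\mathcal DK_2^T)=\det(I_{8s}-\mathcal DG(U))$. The entries of $G(U)$ are complex quadratic forms in the entries of the $U_j$. Compute a rational $\Theta\ge1$ such that $\|G(U)\|\le\Theta$ whenever all $\|U_j\|\le1$.

\emph{Instances of \eqref{eq:P}.} Put $\theta=c_0\eps/s^2$, where $c_0>0$ is a sufficiently small absolute rational constant. Consider the unit ball $\tn D\le1$ of tuples of $4\times4$ matrices with the prescribed symmetries. From a grid, select $(s/\theta)^{O(s)}$ rational points of this ball that are $\theta$-dense in it for the Frobenius norm. We form one instance for each selected point $D^0$ and each $a\in\{1,\ldots,8s\}$.

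The vector $v$ consists of a scalar $z$, the entries of $U_j,U_j'\in\C^{n,4}$, the independent entries of the $D_j$, a matrix $Y\in\C^{8s,8s}$, and vectors $\xi,\zeta\in\C^{8s}$. The constraints are
\begin{equation}\label{eq:lift}
U_j'^TU_j=z^2I_4,\qquad \Theta zY=\theta G(U),\qquad z\zeta=Y\xi,\qquad \theta z\xi=\Theta\mathcal D\zeta,\qquad z\xi_a=\theta z^2.
\end{equation}
These are $k=64s^2+32s+1$ symmetric constraints, which is fewer than the number of unknowns. When $z=1$ they imply $\xi=\mathcal DG(U)\xi$ and $\xi\ne0$, so the determinant vanishes. Define $H$ by
\begin{equation}\label{eq:liftH}
-v^*Hv=\sum_j\big(\|U_j\|_F^2+\|U_j'\|_F^2-8|z|^2\big)+\sum_j\|D_j-zD_j^0\|_F^2+\|Y\|_F^2+\|\xi\|^2+\|\zeta\|^2.
\end{equation}
Then $\|H\|=O(s)$. By the first constraint and the Cauchy--Schwarz inequality, every summand in \eqref{eq:liftH} is nonnegative on feasible vectors.

Apply Theorem~\ref{thm:algorithm}, after scaling $H$, to solve each instance with error at most $s\theta^2$. The total time is $(s/\eps)^{O(s^2)}b^{O(1)}$. The possibly very large number $\Theta$ occurs only in the constraints, so only its bit length matters.

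\emph{Interpretation of the output.} If $\eta\le1$, take $U_j,D_j$ from the first step and $D^0$ within $\theta$ of $D$. Put $z=1$ and $U_j'=\overline{U_j}$. Scale a null vector $\xi$ of $I-\mathcal DG(U)$ so that $\xi_a=\theta=\|\xi\|_\infty$ for some $a$, and define $Y$ and $\zeta$ by \eqref{eq:lift}. Then $\|Y\|\le\theta$ and $\|v\|\ge1$, and the right side of \eqref{eq:liftH} is at most $25s\theta^2$. So this instance has $m\ge-25s\theta^2$. Consequently, if $\widehat m<-26s\theta^2$ for every instance, then $\eta>1$.

Otherwise we have found a feasible unit vector for which \eqref{eq:liftH} is at most $26s\theta^2$. Since $\|D_j^0\|\le1$, it follows that $1=\|v\|^2\le O(s)|z|^2+O(s\theta^2)$, and so $|z|^{-2}=O(s)$. Rescale so that $z=1$. Every summand in \eqref{eq:liftH} is now $O(s^2\theta^2)$. By the first constraint,
\[
\|U_j\|_F^2+\|U_j'\|_F^2-8=\|U_j'-\overline{U_j}\|_F^2,\qquad U_j^*U_j-I_4=(\overline{U_j}-U_j')^TU_j.
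\]
Hence $\|U_j\|^2\le1+O(s\theta)$. Also $\|D_j-D_j^0\|=O(s\theta)$. The admissible tuple \eqref{eq:factor} therefore satisfies $\|\Delta_j\|\le\|D_j^0\|+O(s\theta)$, and
\[
\tn\Delta\le1+O(s^{3/2}\theta)\le1+\eps.
\]
Since \eqref{eq:lift} holds exactly, the determinant in \eqref{eq:eta} is zero.
\end{proof}

If positive lower and upper bounds for $\eta$ are available, bisection on $\gamma$ determines $\eta$ to any prescribed relative accuracy.

\section{An example}\label{sec:example}

Let $n=3$, $k=2$ and $H=\operatorname{diag}(1,1,0)$, with the constraints
\[
v_1v_2=0,\qquad v_1^2-\alpha v_2^2=0.
\]
For $\alpha=0$ the vector $e_2$ is feasible and $m=1$. For $\alpha\ne0$ the constraints force $v_1=v_2=0$, and $m=0$. So $m$ is discontinuous. The vector $e_2$ has value $1$ and violates the constraints by only $|\alpha|$. A method that accepts a fixed tolerance in the constraints therefore does not approximate $m$ uniformly.

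For $S\in\cS$, the eigenvalues of $F(S)$ are $1\pm\sigma_1(S)$, $1\pm\sigma_2(S)$, $0$ and $0$. Hence the upper bound of \cite{PS} is $\inf_S\lambda_2(S)=1$ for every $\alpha$. On the other hand, $\lambda_4(S)=\max\{0,1-\sigma_1(S)\}$. Taking large multiples of a suitable $S$ shows that $\Phi(v)=0$ for $v\notin X$ and $\Phi(v)=v^*Hv$ for $v\in X$. Here $E(T)=\C^3$, so \eqref{eq:formula} returns $1$ for $\alpha=0$ and $0$ otherwise, as it should.

\section{Conclusion}

Karow's formula extends to an exact formula for any $k<n$ symmetric constraints, with a number of parameters bounded in terms of $k$. For rational data with $\|H\|\le1$, the same ideas yield an exactly feasible vector within $\eps$ of the optimal value in time $(k/\eps)^{O(k)}b^{O(1)}$, and under ETH the order of this exponent is optimal. The constants in our construction are large, and we make no claim about its practical speed. It would be useful to replace the grid by an adaptive choice of multipliers with the same guarantee.

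\end{document}
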